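# IMPULSE DETERMINES LOCAL SYMMETRY: OPTIMAL HYBRID REINFORCEMENT LEARNING WITH UNKNOWN PROJECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contact leaves only a subspace of a candidate Lie algebra compatible with the dynamics, and this subspace can change from state to state. We determine what such a pointwise symmetry is worth when it is unknown and every call spent on it is charged. Consider a deterministic hybrid system with $N$ state–action dimensions, $\nu$ bounded derivatives and a spectrally separated symmetry subspace of dimension $k$. Knowing the projector field lowers the cost of $\varepsilon$-optimal control from order $\varepsilon^{-N/\nu}$ to $\varepsilon^{-(N-k)/\nu}$. If the field is hidden, this entire gain is lost in general. For mechanical systems that obey a pointwise Noether identity, the full rate is retained. The reason is a transfer theorem: a transformation that is valid for one transition is valid for every nearby transition with the same impulse. The resulting online learner matches a lower bound for learners that are given the projectors and unrestricted resets. For $\nu=1$ it makes no counterfactual query. The group may be noncommutative, and no subgroup need preserve the dynamics on any open set.

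## 1 INTRODUCTION

A known symmetry group reduces a control problem to its quotient, with a corresponding saving in samples (Mazouz et al., 2026). Contact usually destroys such groups. Anonymous (2027) therefore recover, from paired simulator queries, a projector onto the generators that survive at a given state and action. They reuse one projector around a circular obstacle and report an advantage after charging the recovery calls. Their analysis bounds the error of a local projector. It leaves aside integrability and gives no guarantee for learning.

The circle is special, because its projector is constant and generates a subgroup. Around an ellipse the projector still has rank one, but it varies with the contact point. The unknown symmetry is then a function on the state–action space, and it could be as expensive to learn as the dynamics. This leads to two questions. Where can a recovered symmetry be reused? When does recovery pay for itself?

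Both answers involve the impulse that the environment applies to the system. We call a system *reciprocal* if a generator is a pointwise symmetry exactly when its component of the impulse is stationary. Symplectic steps, potential forces and a class of frictional contact steps have this property. Table 1 gives the resulting rates.

**Table 1: Minimax cost**, counting suboptimal episodes and counterfactual calls. Theorems 3 and 4 give the precise statements. The table assumes $N\ge d+k$, where $d$ is the group dimension. This is automatic when the state contains both pose and velocity.

| | Projector field revealed | Projector field hidden |
|---|---|---|
| General systems | $\Theta(\varepsilon^{-(N-k)/\nu})$ | $\Theta(\varepsilon^{-N/\nu})$ |
| Reciprocal systems | $\Theta(\varepsilon^{-(N-k)/\nu})$ | $\Theta(\varepsilon^{-(N-k)/\nu})$ |

We prove: (i) a transfer inequality that turns pointwise projectors into finite transformations indexed by impulse; (ii) an online control guarantee with unknown guards, in which symmetry discovery adds only $O(\varepsilon^{-d/\nu})$ to the cost; and (iii) lower bounds showing that the rate is optimal and that neither reciprocity nor spectral regularity can be dropped.

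## 2 RELATED WORK

Mazouz et al. (2026) bound the sample complexity of stochastic RL under a known global group. Christie & Aston (2024) adapt to an unknown closed subgroup in nonparametric regression. Soleymani et al. (2026) discover finite subgroups, and Tahmasebi & Weber (2026) match the known-symmetry trajectory length in system identification. In the other direction, a hidden permutation symmetry alone does not help linear bandits (Tran et al., 2024). Each of these results concerns one group acting everywhere. Our unknown is a nonparametric field of subspaces.

Chang et al. (2026) show how local symmetry violations propagate into value errors, and they gate a fixed group accordingly. Karjol et al. (2026) estimate varying Jacobian nullspaces of constant rank and note their integrability. Olver (2015) describes local symmetries of submanifolds by groupoids. Relocatable action models share transitions among states of known type (Leffler et al., 2007). We know of no earlier minimax rate for control with an unknown, continuously varying symmetry. Our learner uses the predict-or-abstain protocol of Li et al. (2008) and Lipschitz optimism as in Ni et al. (2019).

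The geometry has classical roots. Proposition 1 is the computation behind Noether's theorem, applied at a single point. Vaquero et al. (2023, Proposition 10) use its global form for learning. For potentials and translations, constancy of the Hessian kernel along level sets of the gradient appears in Hartman & Nirenberg (1959). The exact case of our transfer theorem is motivated by coisotropic calculus and Lagrangian subgroupoids (Weinstein, 1988; Cattaneo, 2004), although our proof needs no symplectic form. Our contribution is the quantitative transfer inequality and the learning theory built on it.

## 3 METHOD

### 3.1 Pointwise symmetry and reciprocity

Let $G$ be a matrix Lie group of dimension $d$, with an inner product on its algebra $\mathfrak g$. An input is $z=(g,w)\in G\times\mathbb R^{N-d}$. Here $g$ is a pose, and $w=(v,a)$ lists the remaining state coordinates and the action in the body frame. The group acts by $\gamma z=(\gamma g,w)$, with generators $\xi_u$ for $u\in\mathfrak g$. Distances use the right-invariant metric on $G$. The *chart at* $z_0=(g_0,w_0)$ writes $g=\exp(x)g_0$ and has coordinates $(x,w-w_0)$. Its ball of radius $r$ is $B_r$. We fix a compact set $Z$ of inputs.

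A *block* is a vector $f(z)$ of simulator outputs expressed in the body frame. Its defect and symmetry subspace are

$$E(z)u=Df(z)\,\xi_u(z),\qquad \mathcal D(z)=\ker E(z). \tag{1}$$

Let $P(z)$ be the orthogonal projector onto $\mathcal D(z)$. When $f$ is the next state, $E$ is the residual differential of Anonymous (2027), up to a change of frame.

Fix an integer $\nu\ge1$, constants $L,\sigma>0$ and a small radius $\rho>0$.

**Definition 1.** A block is *regular at* $z_0$ if, on $B_\rho$:

- (R1) $f$ is smooth, and its derivatives of orders $0,\dots,\nu$ have norm at most $L$;
- (R2) $\dim\mathcal D$ is constant, $\|Df(z)-Df(z_0)\|\le\sigma/2$, and the nonzero singular values of $E(z_0)$ are at least $\sigma$.

Designate $d$ coordinates of $f$ as a body-frame impulse $b(z)\in\mathfrak g^*$. The world-frame *impulse* is

$$j(z)=g\cdot b(z),\qquad\text{where } g\cdot\mu=\mu\circ\mathrm{Ad}_{g^{-1}}. \tag{2}$$

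**Definition 2.** A block that is regular at $z_0$ is *reciprocal at* $z_0$ if, on $B_\rho$,

$$u\in\mathcal D(z)\iff \mathrm d\langle j,u\rangle(z)=0, \tag{3}$$

$\|Dj(z)-Dj(z_0)\|\le\sigma/2$, and the nonzero singular values of $Dj(z_0)$ are at least $\sigma$.

A smooth block that has constant $\dim\mathcal D$ and satisfies (3) meets all these bounds on any compact set, for suitable $L,\sigma,\rho$. Identity (3) comes from mechanics.

**Proposition 1 (Pointwise Noether identity).** *Let $y(z)$ be an equivariant submersion into a $G$-manifold $X$. Define $F$ and $J$ in one of two ways.*

*(a) Let $(X,\omega)$ be symplectic with equivariant momentum map $\mu$. Let $F:X\to X$ satisfy $F^*\omega=\kappa\omega$ for a constant $\kappa\neq0$, and put $J=\mu\circ F-\kappa\mu$.*

*(b) Let $V$ be a smooth function on $X$. Put $F=\mathrm dV$ and $\langle J,u\rangle=\xi_uV$.*

*Suppose $f(z)=\Psi(z,F(y(z)))$ has impulse $j=J\circ y$, where $\Psi$ is smooth, $G$-invariant and an immersion in its second argument. Then (3) holds. In (b), $F$ may be replaced by $(V,\mathrm dV)$ if $J\in\operatorname{im}DJ$ everywhere.*

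No symmetry of $F$ or $V$ is assumed, and the learner need not know $F$, $y$ or $\Psi$. Case (a) includes Hamiltonian flows with transversal elastic impacts, preceded by an equivariant actuation step. In case (b), $\Psi$ may contain arbitrary equivariant inertia, actuation and dissipation. The immersion condition holds whenever the simulator reports $F$ in the body frame.

### 3.2 Transfer between equal impulses

**Theorem 1 (Transfer).** *There are $r_1,C>0$, depending only on the fixed parameters, with the following property. Let $f$ be reciprocal at $z_0\in Z$, let $\gamma\in G$, and let $p,q,\gamma p,\gamma q$ lie within $r_1$ of $z_0$. Then $j(p)=j(q)$ implies $P(p)=P(q)$, and*

$$|f(\gamma q)-f(q)|\le C\big(|f(\gamma p)-f(p)|+|j(p)-j(q)|\big). \tag{4}$$

The distance between $p$ and $q$ does not appear on the right. They may have different velocities, joint angles and actions, and $r_1$ does not shrink with the desired accuracy.

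### 3.3 Prediction from three transitions

Fix a resolution $\delta$, a large constant $K$, and $r_0=r_1/3$. To *update* a block at $z$, interpolate it by a polynomial of degree at most $\nu-1$ on an arbitrarily small stencil containing $z$. This takes $\binom{N+\nu-1}{N}-1$ additional calls, which is zero for $\nu=1$. Store the fit $\hat f$, and $\hat j=g\cdot\hat b$, on the ball of radius $K\delta$ about $z$. By Lemma 2, both have error at most $\eta=C_K\delta^\nu$ there.

A *witness* for an input $z$ is a triple $p,p',q$ of points in stored balls, all within $r_0$ of $z$, such that for some $\gamma\in G$,

$$p'=\gamma p,\qquad z=\gamma q,\qquad |\hat f(p')-\hat f(p)|\le2\eta,\qquad |\hat j(p)-\hat j(q)|\le2\eta. \tag{5}$$

Any stored fit that covers a point may be used. If a witness exists, the learner predicts $\hat f(q)$ for $f(z)$. Otherwise it abstains.

**Theorem 2 (Online prediction).** *Let $K$ be a sufficiently large constant and $\delta$ sufficiently small. Suppose every update occurs at an input in $Z$ where the learner abstains and $f$ is reciprocal. Then, for any sequence of inputs, every prediction has error at most $C_1\eta$, and the number of updates is at most*

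$$C\big(\delta^{-(N-k)}+\delta^{-d}\big),$$

*where $k$ is a lower bound for $\dim\mathcal D$ at those inputs. The learner need not know $k$.*

The projectors themselves can be recovered at a cost whose exponent does not involve $N$.

**Corollary 1 (Impulse-indexed projector table).** *Let $\nu\ge2$. Take any stream of observed transitions of a block, at inputs in $Z$ where it is reciprocal with $\dim\mathcal D\ge k$. Every transition can be labeled online with its projector, to error $\varepsilon$, using $O(\varepsilon^{-(d-k)/(\nu-1)})$ additional calls to that block in total.*

### 3.4 Hybrid control with all calls charged

A *hybrid simulator* has finitely many guard blocks, whose first coordinates are the guard values $h_l(z)$. The event signature is $e(z)=(\mathbf 1[h_l(z)>0])_l$, and each signature has a branch block. A call at $z$ reports all guard blocks and the active branch block. All blocks are unknown, with values in known compact sets. For each time and signature, the next state and reward are known $L$-Lipschitz functions of the input and the branch output. The reward may thus be an unknown output channel or a known function with no symmetry.

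Let $\mathfrak S_k$ be the class of simulators in which each block is regular, with $\dim\mathcal D\ge k$, at every point of $Z$ where it is reported. In particular, each branch extends smoothly across its guards. Let $\mathfrak R_k\subset\mathfrak S_k$ require reciprocity at the same points.

Episodes have horizon $H$, their inputs stay in $Z$, and their initial states are chosen adversarially. Let $V_\varepsilon(s)$ be the supremum of returns from $s$ over trajectories on which every $|h_l|\ge\varepsilon$. Without guards this is the optimal value. An episode from $s$ is *bad* if its return is less than $V_\varepsilon(s)-\varepsilon$. A *probe* is any call other than a step of an episode. The *cost* is the total number of bad episodes plus the total number of probes.

**Theorem 3 (Control).** *For all sufficiently small $\varepsilon$, there is a deterministic learner whose cost on every simulator in $\mathfrak R_k$, over any number of episodes, is at most*

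$$C\big(\varepsilon^{-(N-k)/\nu}+\varepsilon^{-d/\nu}\big). \tag{6}$$

*It probes only within $O(\varepsilon)$ of inputs it has visited. For $\nu=1$ it never probes.*

*On $\mathfrak S_k$, cost $O(\varepsilon^{-N/\nu})$ is achievable, and cost $O(\varepsilon^{-(N-k)/\nu})$ is achievable if the projector fields are revealed.*

If the input contains a pose, its velocity and an action, then $N\ge2d+1$. The second term in (6), which pays for discovering the symmetry, is then of strictly lower order.

## 4 CONTACT GEOMETRY AND LOWER BOUNDS

### 4.1 Contact with a smooth obstacle of unknown shape

Let $G=SE(2)$ or $SE(3)$ move an articulated mechanism. Suppose one smooth convex link of positive curvature approaches a smooth fixed obstacle. Write $h$ for their signed distance, $x_c$ for the closest obstacle point and $n$ for the outward normal there. We work in a region where the closest pair is unique and varies smoothly. Taking $V=e^h$ in Proposition 1(b) gives

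$$J=e^h\,(n,\;x_c\times n). \tag{7}$$

Translating the mechanism realizes all nearby values of $(h,x_c)$, smoothly, so $(h,x_c)$ is a submersion. Moreover, (7) is an immersion in $(h,x_c)$. Indeed, a variation in its kernel has $\dot h=0$, $\dot n=0$ and $\dot x_c\times n=0$, which forces the tangent vector $\dot x_c$ to vanish. Finally, $J=\partial_hJ\in\operatorname{im}DJ$.

The guard block that reports $h$ and the body-frame values of $\mathrm dh$ and $J$ therefore satisfies (3). It has $k=1$ in the plane and $k=3$ in space. The same holds after appending any step that is a smooth equivariant function of $(z,h,\mathrm dh)$. This includes compliant contact with regularized friction, because the normal determines the contact point on the link. Since $J$ does not vanish at $h=0$, the spectral gap persists through contact onset. Theorem 3 thus applies without any symmetry of the obstacle.

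In the plane, rotation about a pivot $x_\star$ pairs with $J$ to give $e^h(x_c-x_\star)\times n$. This is stationary in $h$ when $x_c-x_\star=Rn$ for some $R$. It is also stationary along the boundary when $1/R$ is the curvature. The recovered pivot is therefore the center of curvature, as in the classical kinematics of cams, and zero curvature gives translation along the tangent. A constant projector serves a connected arc exactly when the arc is circular or straight. Theorem 1 supplies the reuse rule for the other shapes.

### 4.2 Optimality and necessity of the hypotheses

Let $1\le k<d$. Call $(G,k)$ *realizable* if some smooth potential on an open subset of $G$ has $\operatorname{rank}DJ=d-k$ throughout. Section 4.1 gives $(SE(2),1)$ and $(SE(3),3)$. Any subalgebra of dimension $k$ also gives an example (Appendix B.6), so $k=1$ is realizable whenever $d\ge2$.

**Theorem 4 (Lower bounds).** *Let $(G,k)$ be realizable, $N\ge d+1$ and $\nu\ge1$. There are $Z,L,\sigma,\rho$ and $c>0$ such that the following bounds on worst-case expected cost hold for all small $\varepsilon$. They hold for randomized learners with unrestricted probes, already when $H=1$ and there are no guards.*

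*(a) On $\mathfrak R_k$ the cost is at least $c\,\varepsilon^{-(N-k)/\nu}$, even if the projector field is revealed.*

*(b) On $\mathfrak S_k$, with the projector field hidden, the cost is at least $c\,\varepsilon^{-N/\nu}$.*

*(c) For $G=SE(2)$, on blocks required only to satisfy (R1), identity (3) and $\dim\mathcal D\ge1$ everywhere, the cost is at least $c\,\varepsilon^{-N/\nu}$, even if the projector field is revealed.*

The rate in (b) is that of a system with no symmetry. Accurate and well-conditioned recovery of each local projector is therefore not enough to improve the rate of learning.

## 5 DISCUSSION AND CONCLUSION

In a reciprocal system, the impulse determines where a local symmetry can be reused. This lets a learner attain the known-projector rate from the states it visits. No quotient MDP is formed, and the value function need not be invariant.

The results concern deterministic simulators with exact outputs and free group actions. The constants may be exponential in $N$ and $H$, and we make no claim about planning time. A composition of several frictional substeps need not be reciprocal, so the theory applies to such simulators at the substep level. We leave open whether probes can be avoided for $\nu\ge2$, and whether the second term of (6) is needed when $N<d+k$.

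## A DETAILED METHOD

### A.1 Conventions

Constants $C,c$ depend only on $G$, $Z$, the dimensions and $\nu,L,\sigma,\rho$. For control they also depend on $H$ and the number of guards.

In any chart, $\xi_u=(A(x)u,0)$, where $A$ is smooth, $A(0)=\mathrm{Id}$, and $A$ does not depend on the center. We take $\rho$ small enough that, on $B_\rho$, $\|A-\mathrm{Id}\|\le1/2$ and the chart distorts distances by a factor of at most two. Define

$$M(p,p',q)=(g_{p'}g_p^{-1}g_q,\;w_q),\qquad\text{so that}\quad M(p,\gamma p,q)=\gamma q. \tag{8}$$

In a chart, $M$ is smooth near the origin, fixes the origin and does not depend on the center. It is therefore $C$-Lipschitz there.

Each local argument below applies a bounded number of $C$-Lipschitz maps that fix the origin. Points starting in $B_r$ thus remain in $B_{Cr}$. We choose the constant radii $r_1$, and then $r_2$, so that all these points lie in the ball $B_{\rho_1}$ of the next lemma.

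### A.2 Leaf and impulse coordinates

**Lemma 1.** *Let $f$ be regular at $z_0\in Z$, with $\dim\mathcal D=k_0$. There are a constant $\rho_1>0$ and a smooth $C$-bi-Lipschitz chart $\Lambda=(\lambda,\theta):B_\rho\to\mathbb R^{N-k_0}\times\mathbb R^{k_0}$ such that, for $p,q\in B_{\rho_1}$,*

$$\lambda(p)=\lambda(q)\iff (f(p),w_p)=(f(q),w_q),\qquad |\lambda(p)-\lambda(q)|\le|f(p)-f(q)|+|w_p-w_q|.$$

*If $f$ is reciprocal at $z_0$, there is a second such chart $I=(\iota,\zeta):B_\rho\to\mathbb R^{d-k_0}\times\mathbb R^{N-d+k_0}$ with*

$$\iota(p)=\iota(q)\iff j(p)=j(q),\qquad|\iota(p)-\iota(q)|\le|j(p)-j(q)|,$$

*and $P=\Pi\circ\iota$ on $B_{\rho_1}$ for a smooth map $\Pi$. Both charts fix the origin, and their images contain the ball of radius $\rho/C$.*

*Proof.* Let $f_1$ be the orthogonal projection of $f-f(0)$ onto the image of $D_xf(0)=E(z_0)$. Put $\lambda=(f_1,w-w_0)$, and let $\theta$ be the projection of $x$ onto $\mathcal D(z_0)$.

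Split the domain into $\mathcal D(z_0)^\perp$, the $w$-coordinates and $\mathcal D(z_0)$. Then $D\Lambda$ is bounded and block triangular. Two diagonal blocks are identities. The other is within $\sigma/2$ of a fixed matrix whose singular values are at least $\sigma$. The same is true of the average of $D\Lambda$ over any segment in $B_\rho$. Hence $\Lambda$ is a $C$-bi-Lipschitz diffeomorphism onto an open set. The boundary of this set is at distance at least $\rho/C$ from the origin, so the set contains the ball $U$ of that radius.

We have $\ker D(f,w)\subseteq\ker D\lambda$, and both have dimension $k_0$, so they coincide. Thus $f\circ\Lambda^{-1}$ has zero $\theta$-derivative, and on the convex set $U$ it depends only on $\lambda$. Choosing $\rho_1$ with $\Lambda(B_{\rho_1})\subset U$ proves the first part.

By (3), $Dj$ has rank $d-k_0$ throughout $B_\rho$. Let $\iota$ be the projection of $j-j(0)$ onto $\operatorname{im}Dj(0)$, and let $\zeta$ be the projection of the chart coordinate onto $\ker Dj(0)$. The same argument shows that $I$ is a chart and that, after decreasing $\rho_1$, $j=\varphi\circ\iota$ for a smooth immersion $\varphi$. Since $D\iota$ is surjective, $\operatorname{im}Dj(z)=\operatorname{im}D\varphi(\iota(z))$. By (3), $\mathcal D(z)$ is the annihilator of this space, which depends smoothly on $\iota(z)$ alone. ∎

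We call the level sets of $\lambda$ *leaves*. Their tangent spaces are $\{\xi_u(z):u\in\mathcal D(z)\}$.

### A.3 Local fits

**Lemma 2.** *Let $f$ be regular at $z\in Z$, and let $0<r\le\delta$ with $\delta$ small. In the chart at $z$, let $\hat f$ be the polynomial of degree at most $\nu-1$ that interpolates $f$ on $\{r\alpha:\alpha\in\mathbb N_0^N,\ |\alpha|_1\le\nu-1\}$. On $B_{2K\delta}$,*

$$|\hat f-f|+|\hat j-j|\le C_K\delta^\nu,\qquad\|D\hat f-Df\|\le C_K\delta^{\nu-1}.$$

*Proof.* The stencil is the principal lattice of a simplex, which is unisolvent for this degree. Let $T$ be the Taylor polynomial of degree $\nu-1$. The polynomial $\hat f-T$ is $O(r^\nu)$ on the stencil. By rescaling, its coefficients of degree $i$ are $O(r^{\nu-i})$, hence $O(\delta^{\nu-i})$. Taylor's theorem gives the bounds for $\hat f$. The bound for $\hat j$ follows from (2) and compactness of $Z$. ∎

### A.4 Optimistic control

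A *plan* from $s$ is a sequence of inputs $\tilde z_1,\dots,\tilde z_H\in Z$, starting at state $s$, together with proposed outputs for the guard blocks and for the branch that these select. Successive states must follow from the proposed outputs. Every proposed guard value must have magnitude at least $\varepsilon$.

A plan is *plausible* if each proposed output $\tilde f$ of a block at $\tilde z_t$ satisfies

$$|\tilde f-\operatorname{pred}(z)|\le C_1\eta+2L\operatorname{dist}(\tilde z_t,z) \tag{9}$$

for every $z$ within $r_0$ of $\tilde z_t$ at which that block's predictor does not abstain.

**Algorithm 1.** Set $\delta=c\,\varepsilon^{1/\nu}$ and keep one predictor per block. In each episode:

1. Choose a plausible plan whose return is within $\varepsilon/2$ of the supremum. If there is none, act arbitrarily and make no update.
2. Execute the actions of the plan.
3. Find the first visited input, if any, at which the predictor of a reported block abstains. Update one such block there, giving priority to guards. Use stencil spacing $r=c'\varepsilon\le\delta$.

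## B PROOFS

### B.1 Proof of Proposition 1

Invariance of $\Psi$ gives $D_1\Psi\,\xi_u(z)+D_2\Psi\,\xi_u(F(y))=0$. Equivariance of $y$ then gives

$$E(z)u=D_2\Psi\,\big[DF(y)\,\xi_u(y)-\xi_u(F(y))\big].$$

Write $R_u$ for the bracket. Since $D_2\Psi$ is injective, $u\in\mathcal D(z)$ if and only if $R_u=0$. Since $y$ is a submersion, $\mathrm d\langle j,u\rangle(z)=0$ if and only if $\mathrm d\langle J,u\rangle(y)=0$.

In case (a), $\mathrm d\langle\mu,u\rangle=\omega(\xi_u,\cdot)$. For every tangent vector $\dot y$,

$$\mathrm d\langle J,u\rangle\,\dot y=\omega(\xi_u(F(y)),DF\dot y)-\kappa\,\omega(\xi_u(y),\dot y)=-\omega(R_u,DF\dot y).$$

The form $\omega$ is nondegenerate and $DF$ is invertible, so this vanishes for all $\dot y$ exactly when $R_u=0$.

In case (b), $R_u$ is the derivative at $t=0$ of $\exp(-tu)\cdot\mathrm dV(\exp(tu)y)$, a curve in $T_y^*X$. It equals $(\mathcal L_{\xi_u}\mathrm dV)(y)=\mathrm d(\xi_uV)(y)=\mathrm d\langle J,u\rangle(y)$.

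Appending $V$ to $F$ adds the component $\xi_uV=\langle J,u\rangle$ to $R_u$. If $J\in\operatorname{im}DJ$, this component vanishes whenever $u$ annihilates $\operatorname{im}DJ$. ∎

### B.2 Proof of Theorem 1

The statement about $P$ is contained in Lemma 1. Write $p'=\gamma p$.

**Exact case.** Suppose $f(p')=f(p)$ and $j(p)=j(q)$. Then $\lambda(p')=\lambda(p)$, and the path

$$p(t)=\Lambda^{-1}\big(\lambda(p),\,(1-t)\theta(p)+t\theta(p')\big),\qquad 0\le t\le1,$$

joins $p$ to $p'$ with $f$ and $w$ constant. Hence $p(t)=\gamma(t)p$ for a smooth path $\gamma(t)$ from the identity to $\gamma$. Put $u(t)=\dot\gamma(t)\gamma(t)^{-1}$. Differentiating $f(p(t))$ shows that $u(t)\in\mathcal D(p(t))$.

Let $q(t)=\gamma(t)q=M(p,p(t),q)$ and $\Delta(t)=f(q(t))-f(q)$. Since $b(p(t))=b(p)$,

$$j(p(t))=\gamma(t)\cdot j(p)=\gamma(t)\cdot j(q)=(\gamma(t)g_q)\cdot b(q).$$

On the other hand, $j(q(t))=(\gamma(t)g_q)\cdot b(q(t))$. As $b$ is part of $f$, we obtain $|j(q(t))-j(p(t))|\le C|\Delta(t)|$. Lemma 1 now gives

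$$\|P(q(t))-P(p(t))\|\le C_f|\Delta(t)|,$$

where the finite constant $C_f$ may depend on the smooth map $\Pi$. Using $P(p(t))u(t)=u(t)$ and $E(q(t))P(q(t))=0$,

$$\dot\Delta(t)=E(q(t))\,u(t)=E(q(t))\big[P(p(t))-P(q(t))\big]u(t).$$

Thus $|\dot\Delta|\le C_f'|\Delta|$ and $\Delta(0)=0$. Grönwall's inequality gives $\Delta\equiv0$, so $f(\gamma q)=f(q)$. The size of $C_f$ plays no further role.

**General case.** Put

$$\bar p=\Lambda^{-1}(\lambda(p),\theta(p')),\qquad\bar q=I^{-1}(\iota(p),\zeta(q)).$$

By Lemma 1, $|\bar p-p'|\le C|f(p')-f(p)|$ and $|\bar q-q|\le C|j(p)-j(q)|$. The point $\bar p$ has the same $f$ and $w$ as $p$, and $j(\bar q)=j(p)$. The exact case therefore gives $f(M(p,\bar p,\bar q))=f(\bar q)$. Hence

$$|f(\gamma q)-f(q)|\le|f(M(p,p',q))-f(M(p,\bar p,\bar q))|+|f(\bar q)-f(q)|\le C\big(|\bar p-p'|+|\bar q-q|\big),$$

which proves (4). The constant uses only first-order bounds, so the result includes $\nu=1$. ∎

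### B.3 Proof of Theorem 2

**Accuracy.** Consider a witness for $z$, and let $z_0$ be the center of the stored ball containing $q$. When $K\delta\le r_0$, all four points are within $3r_0=r_1$ of $z_0$. By (5), $|f(p')-f(p)|\le4\eta$ and $|j(p)-j(q)|\le4\eta$. Theorem 1 gives $|f(z)-\hat f(q)|\le(8C+1)\eta=:C_1\eta$.

**Number of updates.** Partition $Z$ into a bounded number of pieces of diameter at most $r_2$. Choose $r_2$ small enough that all points constructed below are also within $r_0$ of one another. Let $z_1,z_2,\dots$ be the successive update inputs in one piece. Use the charts of Lemma 1 at $z_1$, where $\dim\mathcal D=k_0\ge k$. The constants in this part do not depend on $K$.

Call an index $t$ *new* if $|\lambda(z_t)-\lambda(z_i)|>\delta$ for all $i<t$. The new indices have $\delta$-separated labels in a bounded subset of $\mathbb R^{N-k_0}$. There are at most $C\delta^{-(N-k)}$ of them.

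For every other $t$, choose $i(t)<t$ with $|\lambda(z_t)-\lambda(z_{i(t)})|\le\delta$, and put

$$q_t=\Lambda^{-1}\big(\lambda(z_t),\theta(z_{i(t)})\big).$$

Then $|q_t-z_{i(t)}|\le C\delta$ and $f(q_t)=f(z_t)$. Also $z_t=\gamma_tq_t$ for a unique $\gamma_t\in G$. Define a reference point with the same impulse as $q_t$, and a tag:

$$o_t=I^{-1}(\iota(q_t),0),\qquad\tau_t=\big(\iota(q_t),\,\theta(\gamma_to_t)\big)\in\mathbb R^{d-k_0}\times\mathbb R^{k_0}.$$

Exact transfer from $q_t$ to $o_t$ gives $f(\gamma_to_t)=f(o_t)$. Consequently,

$$\Lambda(\gamma_to_t)=\big(\lambda(o_t),\,\theta(\gamma_to_t)\big). \tag{10}$$

We claim that the tags are $\delta$-separated. Suppose $t'<t$ and $|\tau_t-\tau_{t'}|\le\delta$. Then $|o_t-o_{t'}|\le C\delta$, and (10) gives $|\gamma_to_t-\gamma_{t'}o_{t'}|\le C\delta$. Put

$$p=I^{-1}\big(\iota(q_t),\zeta(q_{t'})\big),\qquad p'=\gamma_tp.$$

We have $j(p)=j(q_t)$, so exact transfer from $q_t$ to $p$ gives $f(p')=f(p)$. Moreover, $|p-q_{t'}|\le C\delta$, and by (8),

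$$|p'-z_{t'}|=\big|M(o_t,\gamma_to_t,p)-M(o_{t'},\gamma_{t'}o_{t'},q_{t'})\big|\le C\delta.$$

Thus $p$, $p'$ and $q_t$ lie within $C\delta$ of $z_{i(t')}$, $z_{t'}$ and $z_{i(t)}$, respectively. For $K$ large enough, all three lie in balls stored before update $t$. The stored fits have error at most $\eta$, so $(p,p',q_t)$ satisfies (5) for $z_t$. This contradicts abstention at $z_t$ and proves the claim.

The tags lie in a bounded subset of $\mathbb R^d$, so at most $C\delta^{-d}$ indices are not new. Summing over the pieces completes the proof. ∎

### B.4 Proof of Corollary 1

An observed transition at $z$ reveals $j(z)$. Look for a point $p$ in a stored ball, within $r_0$ of $z$, with $|\hat j(p)-j(z)|\le\eta$. If there is none, update at $z$ and take $p=z$. Define $\hat Eu=D\hat f(p)\xi_u(p)$. Return the spectral projector of $\hat E^\top\hat E$ for eigenvalues below $\sigma^2/32$.

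For accuracy, use the charts at $z$ and put $\bar z=I^{-1}(\iota(z),\zeta(p))$. Then $P(\bar z)=P(z)$ and $|\bar z-p|\le C\eta$. Since $\nu\ge2$, the map $E$ is $C$-Lipschitz, and Lemma 2 gives $\|\hat E-E(\bar z)\|\le C\delta^{\nu-1}$. By (R2) and the bound on $A$, the nonzero singular values of $E(\bar z)$ are at least $\sigma/4$. For small $\delta$, Weyl's inequality shows that the threshold selects the correct rank. The Davis–Kahan theorem bounds the projector error by a constant times the Gram perturbation divided by the eigengap (Yu et al., 2015). The error is therefore at most $C\delta^{\nu-1}$.

For the count, work in one piece as in B.3. If $|\iota(z)-\iota(z_i)|\le\delta$ for an earlier update $z_i$, then $p=I^{-1}(\iota(z),\zeta(z_i))$ lies in its stored ball and has $j(p)=j(z)$. No update occurs in that case. The updates thus have $\delta$-separated values of $\iota$, and there are $O(\delta^{-(d-k)})$ of them. Take $\delta=c\,\varepsilon^{1/(\nu-1)}$. ∎

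### B.5 Proof of Theorem 3

Run Algorithm 1. Predictions have error at most $C_1\eta$, and each block is $2L$-Lipschitz near inputs where it is reported. Every true trajectory with guard margin $\varepsilon$ is therefore a plausible plan. If no plausible plan exists, then $V_\varepsilon(s)=-\infty$ and the episode is not bad. Otherwise the chosen plan has return at least $V_\varepsilon(s)-\varepsilon/2$.

Let $z_t$ be the executed inputs and $\Delta_t=\operatorname{dist}(z_t,\tilde z_t)$, so that $\Delta_1=0$. Suppose $\Delta_t\le r_0$ and a block used by the plan at time $t$ has a prediction at $z_t$. By (9), its proposed output differs from its true value at $z_t$ by at most

$$2C_1\eta+2L\Delta_t. \tag{11}$$

Suppose all guards have predictions at $z_t$ and (11) is at most $\varepsilon/2$. Then the true signature equals the proposed one, and every true guard value has magnitude at least $\varepsilon/2$. If the branch also has a prediction, then both $\Delta_{t+1}$ and the reward error at time $t$ are at most $C(\eta+\Delta_t)$.

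By induction, $\Delta_t\le C_H\eta$ up to and including the first abstention. Here we choose $c$ in $\delta=c\,\varepsilon^{1/\nu}$ so that $C_H\eta\le r_0$, and so that (11) and the summed reward errors are at most $\varepsilon/2$. An episode with no abstention then has return at least $V_\varepsilon(s)-\varepsilon$. Thus every bad episode causes an update.

The updates are feasible. Guard blocks are reported at every call. A branch is updated only when all guards have predictions, so the true margin is at least $\varepsilon/2$. For small $c'$, the whole stencil then has the same signature and reports that branch.

Each update uses a bounded number of probes, and none when $\nu=1$. Applying Theorem 2 to each of the finitely many blocks gives (6).

For $\mathfrak S_k$, use the same planner with a different predictor. If the projectors are hidden, predict only inside stored balls. The update inputs are then $\delta$-separated, so there are $O(\delta^{-N})$ of them. If the projectors are revealed, the leaves are known. Predict $\hat f(q)$ whenever a stored ball contains a point $q$ on the leaf of $z$. The point $q_t$ of B.3 shows that only new indices can occur, which gives $O(\delta^{-(N-k)})$ updates. ∎

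### B.6 Proof of Theorem 4

We use a scalar action $a\in[0,1]$ and states $s=(g,v)$ in a small compact neighborhood. Divide the actions into $n\asymp\delta^{-1}$ disjoint intervals of length $\delta$, with centers $a_i$. In any dimension, let $\psi$ be a smooth function supported in $(-\frac12,\frac12)^{\dim}$, with $0\le\psi\le\psi(0)=1$.

**A search bound.** Suppose there are $m$ disjoint sets of states $S_\alpha$, each with a marked state $s_\alpha$. For each choice of indices $i_\alpha\in\{1,\dots,n\}$, suppose we have a simulator with these properties:

- It differs from a fixed null simulator only where the state is in some $S_\alpha$ and the action is in interval $i_\alpha$.
- Its responses on $S_\alpha$ depend only on $i_\alpha$.
- An episode at $s_\alpha$ is bad unless its action is in interval $i_\alpha$.

Draw the indices independently and uniformly, and present each $s_\alpha$ in $n'=\lfloor n/2\rfloor$ episodes. We claim that the expected cost is at least $mn'/2$.

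We may assume that the learner almost surely makes finitely many probes. It then makes at least $n'$ calls in each $S_\alpha$. Condition on its randomness and on all indices except $i_\alpha$. Until it first hits interval $i_\alpha$ in $S_\alpha$, its run coincides with the run in which $S_\alpha$ gives null responses. The first $n'$ calls of that run in $S_\alpha$ meet at most $n'$ intervals. With probability at least $1/2$, the first $n'$ actual calls in $S_\alpha$ therefore all miss. Each miss is a probe or a bad episode. Summing over $\alpha$ proves the claim.

**Base block.** Let $V$ realize $(G,k)$ near $g_0$, and put $b(g)=g^{-1}\cdot J(g)$. This is $\mathrm dV$ in the body frame. By Proposition 1, it satisfies (3) with $\dim\mathcal D=k$. Choose $Z$ and $\rho$ small, and choose $L,\sigma$ so that all bounds in Definitions 1 and 2 hold with a factor of two to spare.

If $\mathfrak h$ is a subalgebra of dimension $k$, such a $V$ exists. Take a local submersion $\pi:G\to\mathbb R^{d-k}$ whose fibers are the local $\mathfrak h$-orbits, with $\pi(g_0)=0$, and put $V=|\pi|^2/2$. Then $J$ annihilates $\mathfrak h$, so $\operatorname{rank}DJ\le d-k$. Equality holds at $g_0$, where $DJ$ is the Hessian of $V$, and hence nearby.

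**(a)** Apply Lemma 1 to $b$ as a function of the state. This gives a leaf label $\lambda(s)\in\mathbb R^{N-1-k}$. Shrink the domain of the simulator so that $\lambda$ is defined throughout. Choose $m\asymp\delta^{-(N-1-k)}$ disjoint cubes of side $\delta$ in the image of the state set, with centers $\lambda_\alpha$. Let $S_\alpha$ be their preimages, and mark states with $\lambda(s_\alpha)=\lambda_\alpha$. Put

$$R(s,a)=c_0\,\delta^\nu\sum_\alpha\psi\Big(\frac{\lambda(s)-\lambda_\alpha}{\delta}\Big)\,\psi\Big(\frac{a-a_{i_\alpha}}{\delta}\Big). \tag{12}$$

Use the block $f=(b,R)$ with reward $R$. The derivatives of $R$ through order $\nu$ are $O(c_0)$, and $R$ is constant on leaves. Appending it changes neither $\mathcal D$ nor $j$, and cannot decrease a singular value of $E$. For small $c_0$, all these simulators lie in $\mathfrak R_k$ and share one projector field. With $\varepsilon=c_0\delta^\nu/2$, the search bound gives cost $\Omega(\delta^{-(N-k)})$.

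**(b)** Define $R$ by (12) with $\lambda(s)$ replaced by all $N-1$ chart coordinates of $s$, so that $m\asymp\delta^{-(N-1)}$. Choose $u_0$ such that $y_0=E(g_0)u_0$ is a unit vector for the base block. Use

$$f(z)=b\big(\exp(R(z)u_0)\,g\big),\qquad\text{with reward }\langle f,y_0\rangle.$$

For fixed $w$ and small $c_0$, the map $g\mapsto\exp(Ru_0)g$ is a local diffeomorphism. Hence $\dim\mathcal D=k$ everywhere. Since $b$ is smooth, $f-b$ is $O(c_0)$ in $C^\nu$. These simulators therefore lie in $\mathfrak S_k$.

Near $g_0$, the derivative of $\langle b,y_0\rangle$ along $\xi_{u_0}$ is at least $1/2$. At $s_\alpha$, action $a_{i_\alpha}$ thus gains at least $c_0\delta^\nu/2$ over every action outside its interval. With $\varepsilon=c_0\delta^\nu/4$, the search bound gives cost $\Omega(\delta^{-N})$.

**(c)** Write a planar pose as a position $x\in\mathbb R^2$ and an angle $\phi$. Choose $\asymp\delta^{-2}$ disjoint squares $Q_\alpha$ of side $\delta$, with centers $x_\alpha$. Let $\beta$ be smooth and supported in $(-\frac12,\frac12)^2$, with $\nabla\beta(0)=(1,0)$. Put

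$$V=x_1+\delta^{\nu+1}\sum_\alpha\beta\big((x-x_\alpha)/\delta\big).$$

The body-frame impulse is $b=(B,0)$, where $B$ is $\nabla V(x)$ rotated by $-\phi$. It satisfies (3) by Proposition 1. It has $\dim\mathcal D\ge1$ because $B$ has only two components.

The function $t=\delta^{-\nu}(|B|-1)$ equals one at each $x_\alpha$ and vanishes near the boundary of each square. Choose $\asymp\delta^{-(N-3)}$ disjoint cubes of side $\delta$, with centers $y_{\alpha'}$, in the range of $(-\phi,v)$. Define

$$R=\delta^\nu\sum_{\alpha,\alpha'}\mathbf 1[x\in Q_\alpha]\;\psi(t-1)\;\psi\Big(\frac{(\arg B,v)-y_{\alpha'}}{\delta}\Big)\,\psi\Big(\frac{a-a_{i_{\alpha\alpha'}}}{\delta}\Big).$$

The factor $\psi(t-1)$ vanishes near the boundaries of the squares, so $R$ is smooth. For $1\le i\le\nu$, the $i$th derivatives of $t$ and of $(\arg B)/\delta$ are $O(\delta^{-i})$. Hence $f=(b,R)$ satisfies (R1) with $L$ independent of $\delta$.

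Locally, $R$ is a smooth function of $(B,w)$. The block $f$ therefore has the same subspaces $\mathcal D$ as $b$. In particular it satisfies (3), and its projector field does not depend on the hidden indices.

The pairs $(\alpha,\alpha')$ define $m\asymp\delta^{-(N-1)}$ disjoint sets of states. Mark the state with $x=x_\alpha$ and $(-\phi,v)=y_{\alpha'}$, at which $\arg B=-\phi$. With reward $R$ and $\varepsilon=\delta^\nu/2$, the search bound gives cost $\Omega(\delta^{-N})$. ∎
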